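# A Sharp Dimension Threshold for Mixtures of Recentered, Nearly Gaussian Subposteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-Parallel Monte Carlo approximates a posterior by a mixture of $k$ recentered subposteriors. This paper determines its total variation error when the dimension grows. We work with exact subposteriors and assume that they are nearly Gaussian, that their common center is accurate, and that the fluctuations of their covariance matrices are spread over many directions and obey polynomial growth bounds. If $D$ measures the Kullback–Leibler divergence of one recentered subposterior from the posterior, the error is $\Phi(\sqrt{2D}-\sqrt{2\log k})+o_p(1)$. The mixture can therefore converge to the posterior while every component becomes singular to it, and it fails abruptly at $D=\log k$. Adding a fixed number $r$ of draws from different subsets moves the threshold to $r^2\log k$. When $r$ is a power of $k$ below $\sqrt k$, the threshold is the Ingster–Donoho–Jin detection boundary. The assumptions are verified, in ranges of dimension containing the threshold $D=\log k$, for conjugate Poisson, multinomial and Gaussian covariance models, and for Gaussian linear regression with a precision-weighted center.

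**Keywords:** Divide-and-Combine; High Dimension; Soft Covering; Sparse Detection; Subset Posterior Aggregation

## 1 Introduction

A large dataset can be analyzed by splitting its $n$ observations into $k$ subsets of size $m$, sampling a posterior on each subset, and combining the samples. Large datasets often come with many parameters. A combination rule should therefore be judged by the dimension it can handle, as well as by the number of subsets.

Several rules start by raising each subset likelihood to the power $k$, following Minsker *et al.* (2014). Srivastava *et al.* (2018) take the Wasserstein barycenter of the resulting subposteriors. Li *et al.* (2017) average their quantiles, and allow any growth of $k$ when the subset maximum likelihood estimator is unbiased. Shyamalkumar and Srivastava (2022) and Vyner *et al.* (2023) apply an affine map to each subposterior. The Double-Parallel method of Xue and Liang (2019) is simpler: it translates the subposteriors to a common center and mixes them. Wu and Robert (2017) proposed a closely related rule. Xue and Liang show that the mixture has approximately the right mean and covariance when $k=o(\sqrt n)$. To our knowledge, the existing guarantees for this mixture all keep the dimension fixed. Growing dimension has been studied for averages of point estimators (Rosenblatt and Nadler, 2016), but that work does not describe the shape of a mixture.

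In fixed dimension, every recentered subposterior already has nearly the right shape, so mixing adds little. In high dimension the many small errors in a subset's covariance matrix accumulate, and the subposterior becomes singular to the posterior. Can a mixture of such components still be correct, and if so, up to what dimension?

We answer this question under assumptions A1–A3 below. They require an accurate center, nearly Gaussian subposteriors, and covariance fluctuations that are diffuse and not too large. Theorem 1 shows that the total variation error is asymptotically that of a $k$-dimensional Gaussian location problem. The model enters only through one number $D$. The mixture is correct when $D$ is below $\log k$ and singular when $D$ is above it. For a $d\times d$ covariance matrix, for example, the transition occurs at $d^3\approx4m\log k$, while the individual subposteriors are accurate only for $d^3=o(m)$. The theorem also leads to an improved rule, which adds $r$ recentered draws and needs no matrix estimation.

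Two ideas come from other fields. That a mixture of singular laws can approximate a target is the soft covering phenomenon of information theory (Wyner, 1975; Han and Verdú, 1993). The limiting location problem is the sparse detection problem of Ingster (1997) and Donoho and Jin (2004), whose boundary is known. Our contribution is the reduction of subposterior aggregation to that problem, uniformly over a class of aggregation rules, and its verification in specific models.

Section 2 states the reduction. Section 3 derives the thresholds and the modified algorithm. Section 4 treats four models, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Subset Posterior Aggregation in Growing Dimension

Let $X_1,\dots,X_n$ be independent and identically distributed, with $n=km$. The model, the dimension $p$ of $\theta$, and $k$ may all vary with $n$. Write $\pi$ for the full posterior under a prior $g$, and $\mu^{(0)}$ for its mean. The $j$th subposterior is

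$$\tilde\pi^{(j)}(\theta)\propto g(\theta)\prod_{i=1}^m f^k(X_{ji}\mid\theta),\qquad j=1,\dots,k. \tag{1}$$

Its mean is $\mu^{(j)}$, and $\hat\mu=k^{-1}\sum_{j=1}^k\mu^{(j)}$.

Let $\nu$ be a distribution on the simplex $\{w\in[0,1]^k:\sum_jw_j=1\}$. Given the data, draw $w\sim\nu$ and $\theta^{(j)}\sim\tilde\pi^{(j)}$ independently, and let $\tilde\pi_\nu$ be the law of

$$\hat\mu+\sum_{j=1}^k\sqrt{w_j}\,\big(\theta^{(j)}-\mu^{(j)}\big). \tag{2}$$

We write $\tilde\pi_r$ for the case where $w$ equals $1/r$ on a uniformly chosen set of $r$ indices. Then $\tilde\pi_1$ is the mixture of Xue and Liang (2019).

Fix a deterministic positive definite matrix $\Sigma$; in the examples it is the inverse Fisher information. Let $Q_j$ be the law of $\sqrt n\,\Sigma^{-1/2}(\theta-\mu^{(j)})$ under $\tilde\pi^{(j)}$, or under $\pi$ when $j=0$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

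The effect of one observation on the posterior covariance is described by a symmetric $p\times p$ matrix $B=B(X)$ with $EB=0$. Put

$$\Delta_j=\frac1m\sum_{i=1}^mB(X_{ji}),\qquad \Delta_0=\frac1k\sum_{j=1}^k\Delta_j,\qquad \beta=E\|B\|_F^2,\qquad D=\frac{\beta}{4m},$$

$$\sigma^2=\max\Big\{1,\ \|EB^2\|,\ \sup_{\|A\|_F=1}E\langle B,A\rangle^2\Big\}.$$

We use the following assumptions.

**A1** $\sqrt n\,|\Sigma^{-1/2}(\hat\mu-\mu^{(0)})|\to0$ in probability.

**A2** There are positive definite matrices $V_0,\dots,V_k$, depending on the data, such that

$$\max_{0\le j\le k}\Big\{\mathrm{KL}\big(Q_j\,\|\,N(0,V_j)\big)+\|V_j-I-\Delta_j\|_F\Big\}\to0\quad\text{in probability.}$$

**A3** $k\to\infty$ and $\beta=o(n)$. There are constants $C$, $\varepsilon>0$ and $C_q$, not depending on $n$, such that

$$k\le m^C,\qquad \sigma^2(1+D)^3\le m^{1-\varepsilon},\qquad (E\|B\|_F^q)^{1/q}\le C_q\sqrt{m(1+D)}\quad\text{for all }q\ge2.$$

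Assumption A1 holds exactly in a conjugate exponential family parametrized by its mean, because the posterior mean is then affine in the sufficient statistic (Diaconis and Ylvisaker, 1979). Assumption A2 is a Bernstein–von Mises property in which each subposterior keeps its own covariance. The bound on $\sigma^2$ in A3 prevents the covariance fluctuations from concentrating in a few directions. Under A3, the divergence of $N(0,I+\Delta_j)$ from $N(0,I)$ is $D+o_p(1)$.

Write $\mathrm{TV}$ for total variation distance, and define

$$H(\nu,D)=\mathrm{TV}\Big(\int N\big(\sqrt{2D}\,w,\ I_k\big)\,\nu(dw),\ N(0,I_k)\Big). \tag{3}$$

**Theorem 1.** *Under A1–A3,*

$$\sup_\nu\big|\mathrm{TV}(\tilde\pi_\nu,\pi)-H(\nu,D)\big|\to0\quad\text{in probability.} \tag{4}$$

*The same holds if $\hat\mu$ is replaced in (2) by any other statistic satisfying A1.*

Since (4) is uniform, $\nu$ may depend on the data. The theorem says that the $k$ covariance errors act like $k$ orthogonal location shifts, each of length $\sqrt{2D}$.

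## 3 Thresholds for Double-Parallel Monte Carlo

### 3.1 The recentered mixture

Let $\Phi$ be the standard normal distribution function, and let $\pi^{(j)}_c$ be the $j$th subposterior translated to have mean $\hat\mu$.

**Corollary 1.** *Under A1–A3,*

$$\mathrm{TV}(\pi_c^{(j)},\pi)=2\Phi\big(\sqrt{D/2}\big)-1+o_p(1)\quad\text{uniformly in }j, \tag{5}$$

$$\mathrm{TV}(\tilde\pi_1,\pi)=\Phi\big(\sqrt{2D}-\sqrt{2\log k}\big)+o_p(1). \tag{6}$$

There are three regimes.

- If $D\to0$, every component is accurate.
- If $D\to\infty$ and $\limsup D/\log k<1$, every component is asymptotically singular to $\pi$, yet the mixture converges to $\pi$.
- If $\liminf D/\log k>1$, the mixture is asymptotically singular as well.

Since $D=\beta k/(4n)$, the transition occurs at

$$k\sim\frac{4n}{\beta}\log\frac n\beta,$$

whereas a single subposterior requires $k=o(n/\beta)$.

The first two moments do not reveal the failure. Among centered laws with a given covariance, the Gaussian has the smallest divergence from $N(0,V_j)$. Hence A2 gives $\|\mathrm{Cov}(Q_j)-V_j\|_F\to0$ uniformly in $j$. Also $E\|\Delta_0\|_F^2=\beta/n\to0$. The standardized covariance of $\tilde\pi_1$ is therefore $I+o_p(1)$ in Frobenius norm in all three regimes.

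### 3.2 Adding draws from several subsets

Sampling from $\tilde\pi_r$ changes only the last step of the Double-Parallel algorithm.

- (Data parallel) Split the data into $k$ subsets.
- (Simulation parallel) Sample each subposterior (1), and compute $\mu^{(j)}$ and $\hat\mu$.
- (Aggregation) Choose $r$ distinct subsets at random and take one draw from each. Subtract their respective means, add the results, divide by $\sqrt r$, and add $\hat\mu$.

Each output costs $O(rp)$ operations. Each contributing covariance error is scaled by $1/r$, so its divergence falls by a factor $r^2$. To state the result, define

$$c^*(b)=\begin{cases}(1-\sqrt b)^2,&0\le b\le1/4,\\ 1/2-b,&1/4<b<1/2.\end{cases}$$

**Corollary 2.** *Suppose A1–A3 hold.*

*(i) For fixed $r$,*
$$\mathrm{TV}(\tilde\pi_r,\pi)=1-\Phi\big(\sqrt{2\log k}-\sqrt{2D}/r\big)^r+o_p(1).$$

*(ii) Let $r=k^{b+o(1)}$ with $0\le b<1/2$, and let $D/(r^2\log k)\to c\in[0,\infty]$. Then $\mathrm{TV}(\tilde\pi_r,\pi)$ tends in probability to $0$ if $c<c^*(b)$, and to $1$ if $c>c^*(b)$.*

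*(iii) If $\sqrt k\le r\le k$, then $\mathrm{TV}(\tilde\pi_r,\pi)\to0$ in probability.*

*(iv) For every $\nu$, possibly data dependent, that is supported on vectors with at most $r$ nonzero entries,*
$$\mathrm{TV}(\tilde\pi_\nu,\pi)\ge\Phi\big(\sqrt{2D}/r-\sqrt{2\log k}\big)-o_p(1).$$

The function $c^*$ is the Ingster–Donoho–Jin boundary, written in terms of the exponent of the number of signals. By (iii), $\sqrt k$ summands suffice throughout the range of A3. By (iv), no reweighting of the components improves on the equal weights of Xue and Liang. For fixed $r$, no choice of subsets or coefficients in (2) moves the threshold beyond $r^2\log k$.

## 4 Examples

Let $\theta^*$ be the true parameter. The hyperparameters $\alpha,\alpha'>0$ and the constants $c_0,C_0>0$ below are fixed.

**Poisson counts.** An observation consists of $d$ independent Poisson counts with means $\theta^*_l\in[c_0,C_0]$. The means have independent gamma priors with shape $\alpha$ and rate $\alpha'$.

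**Multinomial probabilities.** An observation falls in one of $d$ cells, with probabilities $\theta_l^*\in[c_0/d,C_0/d]$. The prior is Dirichlet$(\alpha,\dots,\alpha)$.

**Covariance matrix.** An observation is $N_d(0,\theta^*)$. The prior is inverse Wishart with $d+1+\alpha$ degrees of freedom, where $\alpha$ is an integer, and scale matrix $0\prec\Psi\preceq C_0\theta^*$.

**Linear regression.** An observation is $(Y,Z)$, with $Z\sim N(0,I_d)$ and $Y\mid Z\sim N(Z^T\theta^*,1)$. The prior is flat.

**Table 1.** The last column gives the threshold $D=\log k$ to first order.

| Model | $\beta$ | Range of $d$ | Threshold for $\tilde\pi_1$ |
|---|---|---|---|
| Poisson | $\sum_l1/\theta_l^*$ | $d\le m^{4/3-\varepsilon}$ | $d=4m\log k$ (unit means) |
| Multinomial | $\sum_l1/\theta_l^*-3d+2$ | $d\le m^{4/7-\varepsilon}$ | $d^2=4m\log k$ (equal cells) |
| Covariance | $d(d^2+3d+4)$ | $d\le m^{2/5-\varepsilon}$ | $d^3=4m\log k$ |
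| Regression, weighted center | $d(d+1)$ | $d\le m^{4/7-\varepsilon}$ | $d^2=4m\log k$ |

**Theorem 2.** *Let $\beta$ be as in Table 1. Suppose that $k\to\infty$, $k\le m^C$, $\beta=o(n)$, and $d$ lies in the stated range for some $\varepsilon>0$.*

*(i) In the first three models, A1–A3 hold.*

*(ii) In the regression model, A2 and A3 hold, and A1 holds for the precision-weighted average of the $\mu^{(j)}$. With the unweighted average, $\inf_\nu\mathrm{TV}(\tilde\pi_\nu,\pi)\to1$ in probability whenever $D\to\infty$.*

In the first three models, $B$ is the derivative of the standardized variance function, so $\beta$ is Mardia's (1970) multivariate skewness of the sufficient statistic. Part (ii) shows that A1 matters: an inaccurate center can remove the whole benefit of mixing.

Once the dimension grows, the condition $k=o(\sqrt n)$ is neither sufficient nor necessary for convergence in total variation. A multinomial with $d\asymp n^{0.3}$ cells has its transition at $k\asymp n^{0.4}\log n$. With $d\asymp n^{0.1}$ cells, the transition is at $k\asymp n^{0.8}\log n$.

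## 5 Discussion

Under A1–A3, the recentered mixture tolerates a divergence of $\log k$ per component, and adding a fixed number $r$ of draws multiplies this allowance by $r^2$.

The results have several limits. They concern exact subposteriors and exact means, so the error of the sampler is not included. The examples are conjugate, and verifying A1 and A2 for a nonconjugate model is a separate task. The upper limits on $d$ in Table 1 come from A3 and are not claimed to be sharp. Corollary 2(iv) covers rules of the form (2), and says nothing about rules that estimate and apply a $p\times p$ matrix for each subset. Finally, total variation concerns the joint distribution, and low-dimensional marginals may remain accurate beyond the threshold.

## Appendix A: Proof of Theorem 1

Constants may change from line to line. We use the following consequence of Pinsker's inequality: if the eigenvalues of $V$ and $W$ lie in $[1/2,2]$, then

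$$\mathrm{TV}\big(N(0,V),N(0,W)\big)\le C\|V-W\|_F. \tag{7}$$

**Lemma 1.** *Under A3, with $\delta=m^{-\varepsilon/4}$ and with probability tending to one,*

$$(1+D)\|\Delta_j\|\le\delta,\qquad \big|\langle\Delta_j,\Delta_l\rangle-4D\,1\{j=l\}\big|\le\delta\qquad(1\le j,l\le k). \tag{8}$$

*Proof.* Put $\bar D=1+D$ and $e=\sigma\bar D^{1/2}m^{-1/2+\varepsilon/8}$. By A3, $e\bar D\le m^{-3\varepsilon/8}$. Let $q\ge\max(8,8/\varepsilon)$ be a multiple of 4, and write $\|\cdot\|_q$ for the $L^q$ norm. Let $B_i,B_i'$ be independent copies of $B$, with averages $\Delta,\Delta'$ over $i\le m$.

For fixed $A$, Rosenthal's inequality gives

$$\|\langle\Delta,A\rangle\|_q\le C_q\big(\sigma m^{-1/2}+m^{1/q-1}(m\bar D)^{1/2}\big)\|A\|_F\le C_qe\|A\|_F.$$

The Marcinkiewicz–Zygmund inequality in Hilbert space gives $(E\|\Delta'\|_F^q)^{1/q}\le C_q\bar D^{1/2}$. Conditioning on $\Delta'$, we obtain $\|\langle\Delta,\Delta'\rangle\|_q\le C_qe\bar D^{1/2}$.

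Next,

$$\|\Delta\|_F^2-4D=m^{-2}\sum_i(\|B_i\|_F^2-\beta)+m^{-2}\sum_{i\ne l}\langle B_i,B_l\rangle.$$

By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the $L^q$ norm of the last term is at most a constant times that of $\langle\Delta,\Delta'\rangle-m^{-2}\sum_i\langle B_i,B_i'\rangle$. Each of the two single sums has $m$ independent centered terms with $L^q$ norm at most $C_qm\bar D$. Each therefore contributes at most $C_q\bar Dm^{-1/2}\le C_qe\bar D^{1/2}$.

Finally, the matrix Rosenthal inequality (Mackey *et al.*, 2014, Corollary 7.4) yields

$$(E\operatorname{tr}\Delta^q)^{1/q}\le C_q\Big\{\big[\operatorname{tr}(EB^2/m)^{q/2}\big]^{1/q}+m^{1/q-1}(E\|B\|_F^q)^{1/q}\Big\}.$$

The matrix $EB^2/m$ has norm at most $\sigma^2/m$ and trace $4D$, so the right side is at most $C_qe$.

Thus every quantity in (8) has $L^q$ norm at most $C_qm^{-3\varepsilon/8}$, and exceeds $\delta$ with probability at most $C_qm^{-q\varepsilon/8}$. Since $k\le m^C$, a union bound with large $q$ completes the proof. ∎

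The next lemma is deterministic. Its interpolation step follows Chatterjee (2005), in the form developed for functions of Gaussian vectors by Nourdin *et al.* (2014).

**Lemma 2.** *Let $k\ge2$, and let symmetric matrices $\Delta_1,\dots,\Delta_k$ satisfy (8) with $\delta\le1/4$. Put $\Delta_w=\sum_jw_j\Delta_j$. For every $\nu$,*

$$\Big|\mathrm{TV}\Big(\int N(0,I+\Delta_w)\,\nu(dw),\ N(0,I)\Big)-H(\nu,D)\Big|\le C\sqrt{\delta\log k},$$

*where $C$ is an absolute constant.*

*Proof.* By (8) and convexity, $\|\Delta_w\|\le\delta/(1+D)$ and $\|\Delta_w\|_F^2\le4(1+D)$. Also $\big|\|\Delta_w\|_F^2-4D|w|^2\big|\le\delta$.

By (7), replacing $I+\Delta_w$ with $(I-\Delta_w)^{-1}$ changes each Gaussian by $O(\|\Delta_w\|\,\|\Delta_w\|_F)=O(\delta)$ in total variation. Let $z\sim N(0,I)$ and

$$Y_j=\tfrac12\big(z^T\Delta_jz-\operatorname{tr}\Delta_j\big).$$

Expanding the log determinant, with remainder $O(\|\Delta_w\|\,\|\Delta_w\|_F^2)$, shows that the density of $N(0,(I-\Delta_w)^{-1})$ relative to $N(0,I)$ is

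$$\det(I-\Delta_w)^{1/2}e^{z^T\Delta_wz/2}=\exp\big\{w^TY-D|w|^2+O(\delta)\big\}.$$

The error term is uniform in $z$ and $w$. Define

$$u(y)=\log\int e^{w^Ty-D|w|^2}\,\nu(dw),\qquad h(x)=(1-e^x)_+.$$

The function $h$ is 1-Lipschitz, so the total variation distance in the lemma equals $Eh(u(Y))+O(\delta)$. If $G\sim N(0,2DI_k)$, then $H(\nu,D)=Eh(u(G))$. It remains to compare these two expectations.

For $0<\eta\le1$, choose a smooth $h_\eta$ with $|h_\eta-h|\le\eta$, $|h_\eta'|\le1$ and $|h_\eta''|\le C/\eta$. Put $\varphi=h_\eta\circ u$. The gradient and Hessian of $u$ are the mean and covariance of $w$ under an exponential tilt of $\nu$. Because $w$ lies in the simplex, $\sum_j|\partial_ju|=1$ and $\sum_{j,l}|\partial_{jl}u|\le2$. Hence

$$\sum_{j,l}|\partial_{jl}\varphi|\le C/\eta.$$

Gaussian integration by parts gives, for smooth $F$ with bounded gradient,

$$E[Y_jF(Y)]=\sum_lE[\tau_{jl}\,\partial_lF(Y)],\qquad \tau_{jl}=\tfrac12z^T\Delta_j\Delta_lz.$$

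Take $G$ independent of $z$, and let $Y_s=\sqrt s\,Y+\sqrt{1-s}\,G$. Then

$$\frac d{ds}E\varphi(Y_s)=\frac12\sum_{j,l}E\big[(\tau_{jl}-2D\,1\{j=l\})\,\partial_{jl}\varphi(Y_s)\big].$$

By (8), $E\tau_{jl}$ is within $\delta/2$ of $2D\,1\{j=l\}$. The centered quadratic form $\tau_{jl}-E\tau_{jl}$ has subexponential norm at most $C\|\Delta_j\Delta_l\|_F\le C\delta$. Consequently,

$$E\max_{j,l}\big|\tau_{jl}-2D\,1\{j=l\}\big|\le C\delta\log k.$$

Integrating over $s$ gives $|Eh(u(Y))-Eh(u(G))|\le2\eta+C\delta\log k/\eta$. Choose $\eta=\sqrt{\delta\log k}$; if this exceeds one, the lemma is trivial. ∎

The third lemma prevents the Gaussian approximation errors from accumulating in (2). Its proof is the Blachman–Stam argument (Blachman, 1965) with matrix coefficients.

**Lemma 3.** *Let $U_1,\dots,U_k$ be independent centered random vectors with finite second moments, and let $\sum_jM_jM_j^T=I$. With $\gamma=N(0,I)$,*

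$$\mathrm{KL}\Big(\sum_jM_jU_j\,\Big\|\,\gamma\Big)\le\sum_j\|M_j\|^2\,\mathrm{KL}(U_j\,\|\,\gamma).$$

*Proof.* Let $U_{j,t}=e^{-t}U_j+\sqrt{1-e^{-2t}}\,G_j$, with independent standard Gaussian vectors $G_j$. Then $S_t=\sum_jM_jU_{j,t}$ is the same Ornstein–Uhlenbeck evolution of $S_0$.

For $t>0$, let $s_{j,t}$ be the gradient of the log density of $U_{j,t}$ relative to $\gamma$, evaluated at $U_{j,t}$. These vectors are independent and have mean zero. Integration by parts and $\sum_jM_jM_j^T=I$ show that the corresponding gradient for $S_t$ is $E[\sum_jM_js_{j,t}\mid S_t]$. Its second moment is at most $\sum_j\|M_j\|^2E|s_{j,t}|^2$.

By de Bruijn's identity, each divergence in the lemma is the integral over $t>0$ of the corresponding second moment. ∎

*Proof of Theorem 1.* Use the coordinates $\sqrt n\,\Sigma^{-1/2}(\theta-\hat\mu)$. By A2 and Lemma 1, with probability tending to one, (8) holds and all eigenvalues of all $V_j$ lie in $[1/2,2]$.

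Given the data and $w$, the variable (2) becomes $\sum_j\sqrt{w_j}\,Z_j$ with independent $Z_j\sim Q_j$. Put $V_w=\sum_jw_jV_j$, and apply Lemma 3 to

$$U_j=V_j^{-1/2}Z_j,\qquad M_j=\sqrt{w_j}\,V_w^{-1/2}V_j^{1/2}.$$

Since $\|M_j\|^2\le4w_j$, the divergence of $\sum_j\sqrt{w_j}Z_j$ from $N(0,V_w)$ is at most $4\max_j\mathrm{KL}(Q_j\|N(0,V_j))$. Also,

$$\|V_w-I-\Delta_w\|_F\le\max_j\|V_j-I-\Delta_j\|_F.$$

By A2, Pinsker's inequality and (7), $\tilde\pi_\nu$ is within $o_p(1)$ of $\int N(0,I+\Delta_w)\,\nu(dw)$ in total variation, uniformly in $\nu$.

Since $E\|\Delta_0\|_F^2=\beta/n\to0$, assumptions A1 and A2 put $\pi$ within $o_p(1)$ of $N(0,I)$. Lemma 2 now gives (4), because $\delta\log k\to0$. The center was used only through A1. ∎

## Appendix B: Proofs of the Corollaries

By Theorem 1, it suffices to evaluate $H$. These are standard calculations in sparse detection, included to obtain the exact forms stated. Put $t=\sqrt{2\log k}$, $a=\sqrt{2D}/r$ and $\bar\Phi=1-\Phi$. Let $N_1,\dots,N_k$ be the coordinates in (3).

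If $\nu$ is a point mass at a vertex, (3) compares two Gaussians whose means are $\sqrt{2D}$ apart. This gives (5).

The event $\{\max_jN_j>t\}$ has probability at most $k\bar\Phi(t)\to0$ under $N(0,I_k)$. If $w$ has at most $r$ nonzero entries, some coordinate has mean at least $a$. This proves Corollary 2(iv).

Write $H_r$ for the value of $H$ corresponding to $\tilde\pi_r$. The same event gives

$$H_r\ge1-\Phi(t-a)^r-o(1). \tag{9}$$

For an upper bound, note that the likelihood ratio in (3) is

$$\Lambda=E_S\prod_{j\in S}e^{aN_j-a^2/2},$$

where $S$ is a uniform set of $r$ indices. Let $\Lambda_t\le\Lambda$ be obtained by multiplying each factor by $1\{N_j\le t\}$. Under $N(0,I_k)$, a truncated factor has mean $\Phi(t-a)\le1$ and second moment

$$\kappa=e^{a^2}\Phi(t-2a).$$

If $J$ is the size of the intersection of two independent copies of $S$, then

$$P(J=s)\le E\binom Js\le\binom rs\Big(\frac rk\Big)^s\le\frac{(r^2/k)^s}{s!}. \tag{10}$$

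The terms with $J=0$ contribute at most $(E\Lambda_t)^2$ to $E\Lambda_t^2$. Hence $\operatorname{Var}\Lambda_t\le e^{r^2\kappa/k}-1$, and

$$H_r=E(1-\Lambda)_+\le1-\Phi(t-a)^r+\big(e^{r^2\kappa/k}-1\big)^{1/2}. \tag{11}$$

We have $\kappa\le e^{a^2}$ always, and

$$\kappa\le k\,e^{-(t-a)^2}\min\{1,(2a-t)^{-1}\}\qquad\text{if }2a>t. \tag{12}$$

*Fixed $r$.* If $a\le0.6t$, then $\kappa\le k^{0.72}$. Otherwise (12) gives $\kappa/k\le5/t$. Thus $\kappa/k\to0$, and (9) and (11) prove (6) and Corollary 2(i).

*Part (ii), $c<c^*(b)$.* Here $a^2=(2c+o(1))\log k$. Because $(1-\sqrt c)^2\ge1/2-c$, we have $c<1$ and $b<(1-\sqrt c)^2$ on both branches of $c^*$. Hence $r\bar\Phi(t-a)\to0$.

If $c\le1/4$, then $c<1/2-b$, so $r^2\kappa/k\le k^{2b+2c-1+o(1)}\to0$. If $c>1/4$, then (12) gives $r^2\kappa/k\le k^{2b-2(1-\sqrt c)^2+o(1)}\to0$. In both cases (11) gives $H_r\to0$.

*Part (ii), $c>c^*(b)$.* Suppose first that $c>(1-\sqrt b)^2$. If $b=0$, then $t-a\to-\infty$. If $b>0$, then $r\bar\Phi(t-a)\to\infty$. In both cases (9) gives $H_r\to1$.

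The remaining case is $b>1/4$ and $1/2-b<c\le(1-\sqrt b)^2$. Count the coordinates exceeding $2a$. Under $N(0,I_k)$, the count has mean $k^{1-4c+o(1)}$. Under the mixture, its mean is larger by $k^{b-c+o(1)}$. Under either law its variance is at most its mean. Since $b-c>\max\{0,(1-4c)/2\}$, Chebyshev's inequality separates the two laws.

*Part (iii).* Expand $e^{a^2J}=\sum_s\binom Js(e^{a^2}-1)^s$ and use (10):

$$E\Lambda^2=Ee^{a^2J}\le\exp\{r^2(e^{a^2}-1)/k\}.$$

By A3, $D/k\to0$. Thus $a^2\le2D/k\to0$ and $r^2a^2/k=2D/k\to0$. It follows that $E\Lambda^2\to1$ and $H_r\to0$. ∎

## Appendix C: Proof of Theorem 2

In the first three models, all posterior means are the same affine function of the relevant sample average. Hence $\hat\mu=\mu^{(0)}$, and A1 holds.

For each model we first check A3, after which (8) is available. The bounds on $\|\Delta_j\|$ and the upper bound $\|\Delta_j\|_F^2\le4D+\delta$ extend to $j=0$ by convexity. The arguments for A2 then apply to all $0\le j\le k$ simultaneously, with probability tending to one. We use the Gaussian logarithmic Sobolev inequality (Gross, 1975):

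$$\mathrm{KL}\big(Q\,\|\,N(y,W)\big)\le\tfrac12E_Q[s^TWs],\qquad s=\nabla\log\frac{dQ}{dN(y,W)}. \tag{13}$$

**Poisson counts.** Take $\Sigma=\operatorname{diag}(\theta^*)$ and $B=\operatorname{diag}(X_l/\theta_l^*-1)$. Then $\beta=\sum_l1/\theta_l^*$, $\sigma^2=O(1)$ and $(E\|B\|_F^q)^{1/q}\le C_q\sqrt d$. The range of $d$ gives A3.

Each subposterior is a product of gamma laws. By (8), all their shape parameters are of order $n$. For a gamma law of shape $A>2$ and the Gaussian with the same mean and variance, the right side of (13) is $1/(A-2)$. The total divergence is therefore $O(d/n)=o(1)$. Each standardized variance is $1+(\Delta_j)_{ll}+O(1/n)$, which proves A2.

**Multinomial probabilities.** Divide coordinate $l$ by $v_l=\sqrt{\theta_l^*}$. The standardized parameter lies in $v^\perp$, with orthogonal projection $P=I-vv^T$. For an observation in cell $l$, put $\xi=Pe_l/v_l$ and $B=\xi\xi^T-P$.

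Since $E\xi\xi^T=P$ and $|\xi|^2=1/\theta_l^*-1$, we obtain the stated $\beta$, which is at least $(d-1)(d-2)$. Moreover, $\|B\|_F\le Cd$, $\|EB^2\|\le Cd$, and

$$E\langle B,A\rangle^2\le\sum_l(PAP)_{ll}^2/\theta_l^*\le Cd\|A\|_F^2.$$

Thus $\sigma^2=O(d)$, and A3 follows.

Each posterior is Dirichlet$(Ny)$, where $N=n+d\alpha$ and $y_l=\theta_l^*(1+x_l)$. Up to $O(d/n)$, $x_l$ is the relative error of the observed cell frequency. Chernoff's inequality gives $\max_l|x_l|\to0$ uniformly over subsets.

Take $W=(\operatorname{diag}y-yy^T)/N$. After standardization, this is

$$V_j=\frac nN\big\{P+P\operatorname{diag}(x)P-(v\circ x)(v\circ x)^T\big\},$$

where $\circ$ is the entrywise product. On $v^\perp$, it differs from $I+\Delta_j$ by $O(d^{3/2}/n+\max_lx_l^2)=o(1)$ in Frobenius norm.

Up to a multiple of the all-ones vector, which $W$ annihilates, the gradient in (13) is

$$s_l=\theta_l^{-1}\big\{N(\theta_l-y_l)^2/y_l-1\big\}.$$

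For $Ny_l\ge5$, beta moments give $E(\theta_l-y_l)^8\le C(y_l/N)^4$ and $E\theta_l^{-4}\le Cy_l^{-4}$. Hence $Es_l^2\le Cy_l^{-2}$ by Cauchy–Schwarz. Since $W\preceq\operatorname{diag}(y)/N$, the divergence is at most $C\sum_l(Ny_l)^{-1}=O(d^2/n)=o(1)$.

**Covariance matrix.** By equivariance, assume $\theta^*=I$. Give the symmetric matrices the Frobenius inner product, and take $\Sigma$ to be twice the identity operator. With $R=XX^T-I$, let $B$ be the operator $A\mapsto RA+AR$.

Diagonalizing $R$ gives

$$\|B\|_F^2=(d+2)\|R\|_F^2+(\operatorname{tr}R)^2. \tag{14}$$

The covariance operator of $R$ is twice the identity. Hence $\beta=d(d^2+3d+4)$, and $E\langle B,\cdot\rangle^2\le4(d+1)\|\cdot\|_F^2$. Direct calculation gives $(EB^2)(A)=2(d+2)A+2(\operatorname{tr}A)I$. Thus $\sigma^2=O(d)$. Also $(E\|B\|_F^q)^{1/q}\le C_qd^{3/2}$, so A3 holds.

Let $N=n+\alpha$, and let $R_j$ be the relevant sample average of $R$. The posterior is inverse Wishart with $N+d+1$ degrees of freedom and mean $y=\{\Psi+n(I+R_j)\}/N$. Take $V_j$ to be the operator $A\mapsto(n/N)\,yAy$. By (14), which applies equally to $\Delta_j$ and $R_j$,

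$$\|V_j-I-\Delta_j\|_F\le\|R_j\|_F^2+O(d/n)\le\frac{4D+\delta}{d+2}+O(d/n)=o(1).$$

To bound the divergence, transform to $y=I$. The comparison Gaussian then has covariance $2/N$ times the identity. With $K=\theta^{-1}$, the gradient in (13) is

$$s=\frac N2(I-K)^2(I+K^{-1})-(d+1)K.$$

Here $K$ is Wishart with $N+d+1$ degrees of freedom and scale $I/N$. For every fixed $q$, the $L^q$ norms of $\|K-I\|$ and $\|K^{-1}\|$ are $O(\sqrt{d/N})$ and $O(1)$ respectively (Davidson and Szarek, 2001; Halko *et al.*, 2011, Proposition 10.4). Thus $E\|s\|^2=O(d^2)$. By (13), the divergence is $O(d^3/n)=o(1)$.

**Linear regression.** Take $\Sigma=I$ and $B=I-ZZ^T$. Then $\beta=d(d+1)$, $EB^2=(d+1)I$, $E\langle B,A\rangle^2\le2\|A\|_F^2$, and $(E\|B\|_F^q)^{1/q}\le C_qd$. This gives A3.

Since $Q_j=N(0,(I-\Delta_j)^{-1})$ exactly, (8) gives A2. The precision-weighted average of the subset least squares estimators equals $\mu^{(0)}$, so it satisfies A1.

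For the unweighted average, put $b=\sqrt n(\hat\mu-\mu^{(0)})$. Given the design, $b$ is centered Gaussian with covariance

$$W=\frac1k\sum_{j=1}^k(I-\Delta_j)^{-1}-(I-\Delta_0)^{-1},$$

because least squares is uncorrelated with its difference from any linear unbiased estimator. On expanding the inverses, the linear terms cancel, and (8) gives $\operatorname{tr}W=4D+o_p(1)$. For any fixed $L$,

$$P(|b|^2\le L\mid\text{design})\le e^L\det(I+2W)^{-1/2}\le e^L(1+2\operatorname{tr}W)^{-1/2}.$$

Hence $|b|\to\infty$ in probability if $D\to\infty$. The standardized laws $\tilde\pi_\nu$ and $\pi$ have means differing by $b$, and both have covariance at most $2I$. Chebyshev's inequality in the direction of $b$ shows that their total variation distance tends to one, uniformly in $\nu$. ∎
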